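\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{prop}{Proposition}
\newtheorem{assump}{Assumption}
\newtheorem{rem}{Remark}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bet}{\boldsymbol{\eta}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\ee}{\mathrm{e}}

\title{Ultimate Boundedness in Longitudinal-Motion-Aware Lateral Control:
A Short Proof and a Missing Gain Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An autonomous vehicle has to hold its path although its speed changes and its
parameters are uncertain. Li et al.\ recently proposed two steering laws for
this task, based on Lyapunov redesign (LR) and on incremental nonlinear
dynamic inversion (INDI). Their main theoretical claim is that both laws make
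the lateral error ultimately bounded. This paper gives short, self-contained
proofs for their model and corrects the INDI statement. Suppose that the
internal dynamics are exponentially stable and that the true steering gain is
less than twice its nominal value. Then one integration by parts and one
scalar inequality show that, for every sufficiently small delay, INDI has an
ultimate bound proportional to the delay, from all initial states. The gain
condition is absent from the original statement, which is false without it:
every gain ratio of two or more admits a counterexample. The LR bound and the
stability of the internal dynamics are proved with no additional restriction
on the vehicle or its motion.
\end{abstract}

\begin{IEEEkeywords}
Lateral control, incremental nonlinear dynamic inversion, time-delay control,
ultimate boundedness.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{R}{oad} vehicles steer while they brake and accelerate, and
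their mass and tire stiffness are known only roughly. A path-tracking
guarantee should allow for both effects. Li et al.\ \cite{li} derive an error
model that retains longitudinal speed and acceleration, and they design LR and
INDI controllers for it. Their main result is the ultimate boundedness of the
two closed loops \cite[Props.~3 and~4]{li}. It is supported by a stability
result for the internal dynamics \cite[Props.~1 and~2]{li}. The present paper
simplifies this analysis, most of whose difficulty lies in the INDI part.

\subsection{Related Work and Motivation}
INDI is usually analyzed by expanding the plant about its value one delay
$\tau$ earlier and treating the residual as a perturbation \cite{wang}. The
argument in \cite{li} aims to prove that this residual is uniformly small. It
uses a Taylor remainder, input-to-state stability (ISS), a compactness
argument and an induction on continuity, followed by a Lyapunov boundedness
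theorem. However, its key step \cite[Lemma~2]{li} lets $\tau\to0$ at a fixed
time, along a trajectory that itself depends on $\tau$, and then uses the
limit uniformly in time. That step is not justified, and the resulting
proposition needs a further hypothesis.

The hypothesis is familiar from time-delay control \cite{yi,yw}, which is
equivalent to INDI \cite{acq}. That literature introduced the lumped
uncertainty used below, and it requires the relative error of the input gain
to be less than one. Sufficient stability conditions for a finite delay and
for sampled implementations appear in \cite{jck04,jck07}. Delayed feedback of
this kind leads to equations of neutral type \cite{bmw}, and the instability
caused by a high-frequency loop gain above one is well known; see, e.g.,
\cite[Prop.~3.1]{anm}. No novelty is claimed here for the gain condition or
for this mechanism.

\subsection{Proposed Approach and Contributions}
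The simplification is that \emph{the INDI residual need not be small}. It is
exactly a difference $z(t)-z(t-\tau)$, and hence the derivative of an integral
over a window of length $\tau$. Its effect on a stable linear system is
therefore of order $\tau\sup|z|$, however fast $z$ oscillates. This factor
$\tau$ both closes the loop and gives the error bound. The two devices
involved are standard for delay systems: window integrals, as in \cite{fz},
and exponentially weighted suprema, as in \cite{lsp}.

For the model of \cite{li}, the contributions are the following.

1) A short proof of the INDI bound, assuming exponentially stable internal
dynamics and a ratio of true to nominal steering gain in $(0,2)$. The
conclusion is global rather than semi-global, and the bound is linear in
$\tau$.

2) Counterexamples for every gain ratio of two or more. Thus
\cite[Prop.~4]{li} cannot be proved as printed, and the interval $(0,2)$
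cannot be enlarged.

3) Direct proofs of the internal stability and LR results. These follow
textbook lines \cite{khalil,is}, but they call on no theorem about slowly
varying systems, ISS or ultimate boundedness. No result of \cite{li} is used.

\subsection{Organization of the Paper}
Section~\ref{s:model} recalls the model, and Section~\ref{s:int} treats its
internal dynamics. Section~\ref{s:ctrl} contains the two boundedness proofs
and the counterexamples. Section~\ref{s:end} concludes.

\section{Tracking Error Model}\label{s:model}
Let $e_{lat}$ and $\tilde\theta$ be the lateral and heading errors, $v_x$ the
longitudinal speed, $\dot\theta_R$ the yaw rate of the path, and $\delta_f$
the steering angle. The vehicle has mass $m$, yaw inertia $I_z$, cornering
stiffnesses $C_f,C_r$, and axles at distances $a,b$ from its center of
gravity. In terms of the external and internal states
\[
\bxi=[e_{lat},\ \dot e_{lat}]^T,\qquad
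\bet=[\tilde\theta,\ ma\dot e_{lat}-I_z\dot{\tilde\theta}]^T,
\]
the model of \cite{li} reads
\begin{align}
\ddot e_{lat}&=F+g_1\delta_f,\qquad g_1=C_f/m,\label{ext}\\
\dot\bet&=\bA_\eta(t)\bet+\bb_1(t)\dot e_{lat}+\bb_2(t)\dot\theta_R.
\label{int}
\end{align}
Here, with $\ell=a+b$,
\[
F=\Big(\tfrac{C_f+C_r}{m}+\dot v_x\Big)\tilde\theta
-\tfrac{C_f+C_r}{mv_x}\dot e_{lat}
-\tfrac{aC_f-bC_r}{mv_x}\big(\dot{\tilde\theta}+\dot\theta_R\big)
-v_x\dot\theta_R,
\]
\[
\bA_\eta=\begin{bmatrix}0&-\frac1{I_z}\\[2pt]
\ell C_r+am\dot v_x&-\frac{b\ell C_r}{I_zv_x}\end{bmatrix},\quad
\bb_1=\begin{bmatrix}\frac{am}{I_z}\\[2pt]
\frac{\ell C_r(abm-I_z)}{I_zv_x}\end{bmatrix},\quad
\bb_2=\begin{bmatrix}0\\[2pt]
\frac{b\ell C_r-amv_x^2+I_z\dot v_x}{v_x}\end{bmatrix}.
\]
The following assumptions, taken from \cite{li}, are in force throughout.

\begin{assump}\label{a:par}
All vehicle parameters are positive constants. So are their nominal values,
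which are marked by hats.
\end{assump}

\begin{assump}\label{a:mot}
The speed is twice differentiable, with $0<v_{x,min}\le v_x\le v_{x,max}$ and
$\dot v_{x,min}\le\dot v_x\le\dot v_{x,max}$. The signal $\dot\theta_R$ is
measurable, and $|\dot\theta_R|\le\bar\omega$ for a constant $\bar\omega>0$.
\end{assump}

All coefficients of the model are then bounded. Hence, for some constant $L$,
\begin{equation}\label{L}
\|\bb_1\|,\ \|\bb_2\|\le L,\qquad |F|\le L(\|\bxi\|+\|\bet\|+\bar\omega).
\end{equation}
Norms are Euclidean. States are locally absolutely continuous, differential
relations hold almost everywhere, and $\ddot e_{lat}(t)$ for $t\ge0$ denotes
the right side of \eqref{ext}. Both controllers use gains $\bK=[k_1,k_2]$ with
$k_1,k_2>0$. We write
\[
\bA=\begin{bmatrix}0&1\\-k_1&-k_2\end{bmatrix},\qquad
\bB=\begin{bmatrix}0\\1\end{bmatrix}.
\]
The matrix $\bA$ is Hurwitz, and exact feedback linearization would give
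$\dot\bxi=\bA\bxi$.

\section{Internal Dynamics Analysis}\label{s:int}
Let $\Phi$ be the transition matrix of $\bA_\eta$. The internal dynamics are
called \emph{exponentially stable} if there are $M,\sigma>0$ such that
\begin{equation}\label{ES}
\|\Phi(t,s)\|\le M\ee^{-2\sigma(t-s)},\qquad t\ge s\ge0.
\end{equation}

\begin{prop}\label{p:int}
Let $\ell C_r>am|\dot v_{x,min}|$. There is a $\mu^*>0$, depending only on the
vehicle parameters and the bounds on $v_x$ and $\dot v_x$, such that
\eqref{ES} holds whenever
\begin{equation}\label{jerk}
\int_s^t|\ddot v_x|\le\mu(t-s)+\mu_0,\qquad t\ge s\ge0,
\end{equation}
for some $\mu\in[0,\mu^*)$ and $\mu_0\ge0$.
\end{prop}

\begin{proof}
A solution of $\dot\bet=\bA_\eta\bet$ has the form $\bet=[x,-I_z\dot x]^T$,
where
\[
\ddot x+q\dot x+hx=0,\qquad q=\frac{b\ell C_r}{I_zv_x},\qquad
h=\frac{\ell C_r+am\dot v_x}{I_z}.
\]
The hypotheses give bounds $0<q_-\le q\le q_+$ and $0<h_-\le h\le h_+$. Set
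\[
\nu=\min\{q_-/3,\ h_-/q_+,\ \sqrt{h_-}/2\},\qquad
E=hx^2+\dot x^2,\qquad V=E+2\nu x\dot x.
\]
Then $E/2\le V\le2E$. The function $h$ is everywhere differentiable with a
locally integrable derivative, so $h$ and $V$ are locally absolutely
continuous. Using $2\nu|x\dot x|\le\dot x^2+\nu^2x^2$, we get
\begin{align*}
\dot V&=\dot hx^2-2(q-\nu)\dot x^2-2\nu hx^2-2\nu qx\dot x\\
&\le|\dot h|x^2-(q-2\nu)\dot x^2-\nu(2h-\nu q)x^2\\
&\le|\dot h|x^2-\nu E
\le\frac\nu2\Big(\frac{|\ddot v_x|}{\mu^*}-1\Big)V,
\qquad \mu^*:=\frac{\nu I_zh_-}{4am}.
\end{align*}
By \eqref{jerk},
$V(t)\le\ee^{\nu\mu_0/(2\mu^*)}\ee^{-\nu(1-\mu/\mu^*)(t-s)/2}V(s)$. Since $V$
lies between two positive multiples of $\|\bet\|^2$, \eqref{ES} follows.
\end{proof}

\begin{rem}
All four alternatives in \cite[Prop.~1]{li} imply \eqref{jerk}. Two of them
bound $|\dot v_x|+|\ddot v_x|$, either pointwise by $\mu$ or in integral by
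$\mu T+\mu_0$ on intervals of length $T$, where $\mu<\mu^*$. These are
immediate. The third bounds the integral of $\dot v_x^2+\ddot v_x^2$ by
$\mu^2T+\mu_0$, and we may take $0<\mu<\mu^*$. The Cauchy--Schwarz inequality
then gives $\int|\ddot v_x|\le\mu T+\mu_0/(2\mu)$. The fourth, square
integrability of $\dot v_x$ and $\ddot v_x$ on $[0,\infty)$, is a special case
of the third.
\end{rem}

Under \eqref{ES}, variation of constants in \eqref{int} gives
\begin{equation}\label{iss}
\|\bet(t)\|\le M\ee^{-2\sigma t}\|\bet(0)\|
+ML\int_0^t\ee^{-2\sigma(t-s)}\big(\|\bxi(s)\|+|\dot\theta_R(s)|\big)\,ds.
\end{equation}
This contains the ISS property of \cite[Prop.~2]{li}. In particular, $\bet$ is
bounded whenever $\bxi$ is.

\section{Analysis of the Robust Controllers}\label{s:ctrl}

\subsection{Lyapunov Redesign}
Let $\bP=[p_{ij}]$ be the positive definite solution of
$\bP\bA+\bA^T\bP=-\mathbf I$. Then $p_{22}>0$, and the upper left entry of the
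equation gives $p_{12}=1/(2k_1)$. Write $\hat F$ and $\hat g_1$ for $F$ and
$g_1$ at the nominal parameters. The LR law of \cite{li} is
\begin{equation}\label{lr}
\hat g_1\delta_f=-\hat F-\bK\bxi+u_r,\qquad
u_r=u_{eq}-\hat\beta\operatorname{sat}(w/\epsilon),
\end{equation}
where $\epsilon>0$, $w=2\bB^T\bP\bxi$, $u_{eq}=-\bB^T\bP\bA\bxi/p_{22}$, and
$\operatorname{sat}$ clips its argument to $[-1,1]$. The perturbation $d_{lr}$
is defined by $\dot\bxi=\bA\bxi+\bB(u_r+d_{lr})$. The hypotheses of \cite{li}
are
\begin{equation}\label{lrh}
|d_{lr}|\le\rho+\kappa_0|u_r|,\qquad
(1-\kappa_0)\hat\beta\ge\rho+\kappa_0|u_{eq}|+\rho_0,
\end{equation}
with constants $0\le\kappa_0<1$ and $\rho_0>0$. Here $\rho\ge0$ and
$\hat\beta$ are functions of the state and of $v_x,\dot v_x,\dot\theta_R$.

\begin{prop}\label{p:lr}
Under \eqref{lr} and \eqref{lrh}, $\bxi$ is bounded along every solution, and
every solution on $[0,\infty)$ satisfies
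\[
\limsup_{t\to\infty}|e_{lat}(t)|\le k_1\epsilon,\qquad
\limsup_{t\to\infty}|\dot e_{lat}(t)|\le\epsilon/p_{22}.
\]
\end{prop}

\begin{proof}
With $\gamma=p_{12}/p_{22}>0$, the definitions of $u_{eq}$ and $w$ give
\[
\dot w=2p_{22}\big(d_{lr}-\hat\beta\operatorname{sat}(w/\epsilon)\big),\qquad
\dot e_{lat}=-\gamma(e_{lat}-k_1w).
\]
Since $|u_r|\le|u_{eq}|+\hat\beta$, \eqref{lrh} yields
$|d_{lr}|\le\hat\beta-\rho_0$. The first equation therefore gives
$|w(t)|\le\max\{\epsilon,\,|w(0)|-2p_{22}\rho_0t\}$. The second gives
\[
e_{lat}(t)=\ee^{-\gamma t}e_{lat}(0)
+k_1\int_0^t\gamma\ee^{-\gamma(t-s)}w(s)\,ds.
\]
Thus $e_{lat}$ and $\dot e_{lat}$ are bounded, and their absolute values have
upper limits at most $k_1\epsilon$ and $2\gamma k_1\epsilon=\epsilon/p_{22}$.
\end{proof}

\begin{rem}
This is the boundary-layer argument of \cite{li,khalil}, with an explicit
formula in place of the invariant sets. Every number larger than
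$\epsilon(k_1^2+p_{22}^{-2})^{1/2}$ is an ultimate bound for $\|\bxi\|$, which
covers all the bounds obtained in \cite[Prop.~3]{li}. For continuous
$\hat\beta$, solutions exist and extend to $[0,\infty)$, because $\bxi$ is
bounded and \eqref{int} is linear.
\end{rem}

\subsection{Incremental Nonlinear Dynamic Inversion}
The INDI law of \cite{li} is
\begin{equation}\label{indi}
\delta_f(t)=\delta_f(t-\tau)
-\frac{\bK\bxi(t)+\ddot e_{lat}(t-\tau)}{\hat g_1},\qquad t\ge0.
\end{equation}
Its initial data are $\bxi(0)$, $\bet(0)$, and bounded measurable histories of
$\ddot e_{lat}$ and $\delta_f$ on $[-\tau,0)$. Introduce the gain mismatch and
the lumped uncertainty
\[
\alpha=g_1/\hat g_1-1,\qquad z=\ddot e_{lat}-\hat g_1\delta_f.
\]
Then \eqref{ext} says that $z=F+\alpha\hat g_1\delta_f$, and \eqref{indi} says
that
\begin{equation}\label{delta}
\hat g_1\delta_f(t)=-\bK\bxi(t)-z(t-\tau).
\end{equation}
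Eliminating $\delta_f$, we find that the closed loop is equivalent to
\eqref{int} together with
\begin{align}
\dot\bxi(t)&=\bA\bxi(t)+\bB\big(z(t)-z(t-\tau)\big),\label{c1}\\
z(t)&=-\alpha z(t-\tau)+F(t)-\alpha\bK\bxi(t).\label{c2}
\end{align}
On each successive interval $[j\tau,(j+1)\tau)$, the term $z(t-\tau)$ is known
and bounded, and the state solves a linear differential equation. Hence there
is a unique solution on $[0,\infty)$, and $z$ is bounded on bounded intervals.

\begin{prop}\label{p:indi}
Suppose that \eqref{ES} holds and that $0<g_1/\hat g_1<2$. There are
$\tau^*,\sigma,\Gamma>0$, independent of the initial data and of the path,
such that for all $0<\tau<\tau^*$ and $t\ge0$,
\begin{equation}\label{main}
\|\bxi(t)-\ee^{\bA t}\bxi(0)\|\le\Gamma\tau W(t),\qquad
\|\bet(t)\|+|\delta_f(t)|\le\Gamma W(t),
\end{equation}
where
\[
W(t)=N\ee^{-\sigma t}+\bar\omega,\qquad
N=\|\bxi(0)\|+\|\bet(0)\|+\sup_{[-\tau,0)}|z|.
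\]
In particular, $\limsup_{t\to\infty}\|\bxi(t)\|\le\Gamma\bar\omega\tau$ for all
initial data.
\end{prop}

\begin{proof}
Enlarge $M$ and reduce $\sigma$ in \eqref{ES} so that also
$\|\ee^{\bA t}\|\le M\ee^{-2\sigma t}$ for $t\ge0$. For $s\le t$ we have
$W(s)\le\ee^{\sigma(t-s)}W(t)$, and therefore
\begin{equation}\label{W}
\ee^{-2\sigma t}W(0)\le W(t),\qquad
\int_0^t\ee^{-2\sigma(t-s)}W(s)\,ds\le W(t)/\sigma.
\end{equation}
Let $\tau\le1/\sigma$, fix $T>0$, and put
\[
Z=\sup_{-\tau\le t\le T}|z(t)|/W(t)<\infty.
\]
We bound $\bxi$ in terms of $Z$, and then $Z$ in terms of itself.

For $0\le t\le T$, the window integral $S(t)=\int_{t-\tau}^tz(s)\,ds$ satisfies
$|S(t)|\le\tau\ee^{\sigma\tau}ZW(t)\le3\tau ZW(t)$. Equation \eqref{c1} is
$\dot\bxi=\bA\bxi+\bB\dot S$. Variation of constants and integration by parts
give
\[
\bxi(t)-\ee^{\bA t}\bxi(0)
=\bB S(t)-\ee^{\bA t}\bB S(0)+\int_0^t\ee^{\bA(t-s)}\bA\bB S(s)\,ds.
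\]
Hence, by \eqref{W},
\begin{equation}\label{e1}
\|\bxi(t)-\ee^{\bA t}\bxi(0)\|\le c_1\tau ZW(t),\qquad
c_1=3(1+M+M\|\bA\|/\sigma).
\end{equation}

It follows that $\|\bxi\|\le(M+c_1\tau Z)W$ on $[0,T]$. Insert this in
\eqref{iss}, and use \eqref{W}, \eqref{L} and $\bar\omega\le W$. The result is
\begin{equation}\label{e2}
\|\bxi\|+\|\bet\|+|F-\alpha\bK\bxi|\le c_2(1+\tau Z)W\quad\text{on }[0,T],
\end{equation}
with a constant $c_2\ge1$ that depends only on $M$, $\sigma$, $L$ and $\bK$.
Now use \eqref{c2} on $[0,T]$, and $|z|\le N\le W$ on $[-\tau,0)$, to obtain
\[
Z\le c_2+\big(|\alpha|\ee^{\sigma\tau}+c_2\tau\big)Z.
\]
Since $|\alpha|<1$, there is a $\tau^*\in(0,1/\sigma]$ such that the bracket is
at most $(1+|\alpha|)/2$ for $\tau<\tau^*$. Then $Z\le2c_2/(1-|\alpha|)$ for
every $T$, and \eqref{main} follows from \eqref{e1}, \eqref{e2} and
\eqref{delta}.
\end{proof}

\begin{rem}
Proposition~4 of \cite{li} asserts an arbitrarily small ultimate bound for
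continuous histories and for $\bxi(0)$ in a given ball, once $\tau$ is below a
threshold that may depend on the ball. Its proof also relies on \eqref{ES},
through the ISS property. For $g_1/\hat g_1<2$, Proposition~\ref{p:indi} gives
this conclusion with one threshold for all balls, and it allows the path
curvature to jump. It also shows that the whole transient stays within
$O(\tau)$ of the ideal response $\ee^{\bA t}\bxi(0)$.
\end{rem}

\begin{rem}
The condition $|\alpha|<1$ already occurs in the LR design of \cite{li}, where
$\kappa_0$ is computed as the largest value of $|\alpha|$. It holds over the
parameter ranges of both vehicles studied there, for which
$0.2/1.3\le g_1/\hat g_1\le1.8$. We do not claim that our $\tau^*$ exceeds the
delays used in those tests.
\end{rem}

\subsection{Necessity of the Gain Condition}
The next result is not needed for the proofs above. It shows that the gain
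ratios excluded from Proposition~\ref{p:indi} cannot be admitted. Take a
constant speed and a straight path, so that $\dot\theta_R=0$. Then \eqref{ES}
holds by Proposition~\ref{p:int}, since the acceleration bounds can be taken
arbitrarily small.

\begin{prop}\label{p:no}
In this setting, suppose that either
\begin{itemize}
\item[(i)] $g_1/\hat g_1>2$, or
\item[(ii)] $g_1/\hat g_1=2$ and $k_1$ exceeds a threshold determined by $k_2$,
the vehicle and the speed.
\end{itemize}
Then, for every sufficiently small $\tau>0$, the INDI loop has smooth
solutions with arbitrarily small initial data and unbounded $e_{lat}$.
\end{prop}

\begin{proof}
The loop is linear with real constant coefficients. It suffices to find a
complex exponential solution with $e_{lat}=\ee^{\lambda t}$ and
$\operatorname{Re}\lambda>0$, and to take a small multiple of its real part.

For large $|\lambda|$, equation \eqref{int} is solved by
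$\bet=\lambda(\lambda\mathbf I-\bA_\eta)^{-1}\bb_1\ee^{\lambda t}$. Then
$F\ee^{-\lambda t}$ is a rational function of $\lambda$ of the form
$F_1\lambda+F_0+O(\lambda^{-1})$, where $F_0,F_1$ are real and independent of
$\bK$. Put $\chi=\lambda^2+k_2\lambda+k_1$, and define the rational function
$G$ by $F-\alpha\bK\bxi=G(\lambda)\chi\ee^{\lambda t}$. Its expansion is
\[
G(\lambda)=\frac{r_1}{\lambda}+\frac{r_2}{\lambda^2}+O(\lambda^{-3}),\qquad
r_1=F_1-\alpha k_2,\qquad r_2=F_0-\alpha k_1-k_2r_1.
\]
Let $y=\lambda\tau$ range over the disc $|y-y_0|\le1$, where
$y_0=\ln\alpha+\mathrm i\pi$. On this disc $\ee^y\ne1$, and $G=G(y/\tau)$ is
analytic and uniformly $O(\tau)$ for small $\tau$. The choice
$z=\chi\ee^{\lambda t}/(1-\ee^{-y})$ satisfies \eqref{c1}. It satisfies
\eqref{c2} if $\ee^y=-(\alpha+G)/(1-G)$, and hence if
\begin{equation}\label{root}
y-y_0=\log(1+G/\alpha)-\log(1-G).
\end{equation}
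The right side is analytic and $O(\tau)$ on the disc. By Rouch\'e's theorem,
\eqref{root} has a root there for small $\tau$, and this root is
$y_0+O(\tau)$.

In case (i), $\ln\alpha>0$, so $\operatorname{Re}y>0$ for small $\tau$. In case
(ii), $\alpha=1$ and \eqref{root} becomes $y=\mathrm i\pi+2G+O(\tau^3)$. Taking
real parts and using $y^{-2}=-\pi^{-2}+O(\tau)$, we get
\[
\Big(1-\frac{2r_1\tau}{|y|^2}\Big)\operatorname{Re}y
=-\frac{2r_2\tau^2}{\pi^2}+O(\tau^3).
\]
If $k_1>F_0-k_2(F_1-k_2)$, then $r_2<0$, and again $\operatorname{Re}y>0$ for
small $\tau$.
\end{proof}

\begin{rem}
The assumptions of \cite[Prop.~4]{li} allow, for example, $m=\hat m$ and
$C_f=3\hat C_f$. By case (i), its conclusion then fails for every choice of
$k_1,k_2>0$. Although the INDI formula contains no parameter bounds, its design
needs an upper bound on $C_f/m$, so that $\hat g_1$ can be chosen above half of
that bound.
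\end{rem}

\section{Conclusion}\label{s:end}
This paper gave elementary proofs of ultimate boundedness for the LR and INDI
lateral controllers of \cite{li}. The LR result holds under its original
uncertainty bound. For INDI, integrating the residual removes the need to show
that it is small. With exponentially stable internal dynamics and
$0<g_1/\hat g_1<2$, this yields a global ultimate bound of order $\tau$ for all
small $\tau$. The restriction on the gain ratio is a necessary correction to
the original statement.

\begin{thebibliography}{99}
\bibitem{li} S. Li, N. Kumar, R. Ganeshan, S. Rathinam, S. Darbha, and Y. Zhou,
``Longitudinal-motion-aware lateral control for autonomous vehicles: A robust
nonlinear control framework,'' arXiv:2607.02924, 2026.

\bibitem{wang} X. Wang, E.-J. van Kampen, Q. Chu, and P. Lu, ``Stability
analysis for incremental nonlinear dynamic inversion control,'' \emph{J. Guid.
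Control Dyn.}, vol.~42, no.~5, pp.~1116--1129, 2019.

\bibitem{yi} K. Youcef-Toumi and O. Ito, ``A time delay controller for systems
with unknown dynamics,'' \emph{J. Dyn. Syst. Meas. Control}, vol.~112, 1990.

\bibitem{yw} K. Youcef-Toumi and S.-T. Wu, ``Input/output linearization using
time delay control,'' \emph{J. Dyn. Syst. Meas. Control}, vol.~114, 1992.

\bibitem{acq} P. Acquatella B., W. van Ekeren, and Q. P. Chu, ``PI(D) tuning
for flight control systems via incremental nonlinear dynamic inversion,''
arXiv:1701.08981, 2017.

\bibitem{jck04} J. H. Jung, P. H. Chang, and O. S. Kwon, ``A new stability
analysis of time delay control for input/output linearizable plants,'' in
\emph{Proc. Amer. Control Conf.}, 2004.

\bibitem{jck07} J. H. Jung, P. H. Chang, and S. H. Kang, ``Stability analysis
of discrete time delay control for nonlinear systems,'' in \emph{Proc. Amer.
Control Conf.}, 2007, pp.~5995--6002.

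\bibitem{bmw} M. C. Belhadjoudja, M. Maghenem, and E. Witrant, ``On the
intelligent proportional controller applied to linear systems,''
arXiv:2309.06992, 2023.

\bibitem{anm} P. Appeltans, S.-I. Niculescu, and W. Michiels, ``Analysis and
design of strongly stabilizing PID controllers for time-delay systems,''
arXiv:2009.02924, 2020.

\bibitem{fz} E. Fridman and J. Zhang, ``Averaging of linear systems with almost
periodic coefficients: A time-delay approach,'' \emph{Automatica}, vol.~122,
2020.

\bibitem{lsp} H. Lhachemi, R. Shorten, and C. Prieur, ``Exponential
input-to-state stabilization of a class of diagonal boundary control systems
with delay boundary control,'' arXiv:2003.05711, 2020.

\bibitem{khalil} H. K. Khalil, \emph{Nonlinear Systems}, 3rd ed. Prentice Hall,
2002.

\bibitem{is} P. A. Ioannou and J. Sun, \emph{Robust Adaptive Control}. Prentice
Hall, 1996.
\end{thebibliography}
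\end{document}
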